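\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\bx}{{\bm x}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bF}{{\bm F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hatm}{\widehat{m}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\title{A Short Proof of the Asymptotic Representation in Copula\\ Quantile Regression for Complete or Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copula-based estimators of a conditional quantile are weighted sample quantiles in which every weight depends on the whole sample. De Backer, El Ghouch and Van Keilegom derived an asymptotic representation of such an estimator, for complete or right-censored data, from a quadratic approximation of its loss function. We give a one-page proof by direct inversion. The observations lying between the true and the estimated quantile all enter the estimating equation with the same sign, so estimating their weights changes their total mass only by a factor tending to one. The only probabilistic tool is the uniform root-$n$ rate of the ordinary empirical distribution function. The argument needs fewer conditions than the original one and yields a sharper remainder. We also show by example that two conditions used in the original proof, but missing from the printed statement, cannot simply be left out.
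\end{abstract}

\section{Introduction}

Quantile regression, which goes back to \citet{KB78}, describes the effect of a covariate vector $\bX$ on a response $T$ through the conditional quantiles of $T$. Copulas offer one way of estimating these quantiles, because conditioning on $\bX=\bx$ amounts to reweighting the marginal law of $T$ by a copula density. This idea was developed by \citet{NEGB13} for means and by \citet{NEGVK15} for quantiles. \citet*{DEV16}, henceforth DEV, extended it to right-censored responses and to a semiparametric estimator of the copula density. Their main theorem expresses the error of the quantile estimator, to first order, as a weighted average of the errors of the copula density estimator.

The difficulty is that the weights are estimated from the observations to which they are applied. DEV split the loss function with the identity of \citet{K98}, compute the mean and bound the variance of its quadratic part, control six remainder terms, and conclude with the convexity lemma of \citet{HP93}. Later treatments of related estimators rely on empirical processes. For complete data and parametric copulas, \citet{RNB17} show that the weighted quantile has the same limit law as the inverse of a plug-in conditional distribution function. \citet{NV18} treat general estimating equations with copula weights under Donsker conditions, and discuss censoring as an extension.

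Our purpose is to show that an elementary argument suffices. We write each estimated weight as the true weight times $1+e_i$, with the $e_i$ uniformly small. The estimated mass of any interval, even one chosen from the data, is then its mass under the true weights times a factor close to one. The true weights are independent and bounded, so the theorem follows on applying this remark to the interval between the true and the estimated quantile. No expansion of the loss function is needed, and consistency and the representation come out of the same equation.

The ingredients have precedents. Studying a sample quantile by inverting the empirical distribution function is the method of \citet{B66} and \citet{G71}. Bounding the relative error of the weights against a sum of nonnegative terms is a device that DEV apply to the remainder in Knight's identity. What we add is the observation that this device can be applied to the estimating equation at the estimator itself, where it replaces the whole quadratic approximation.

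One point about the statement must be made at the outset. We refer throughout to the arXiv version of DEV of March 2016. Its proof uses two conditions that are not listed in its theorem: consistency of the whole copula density estimator, and boundedness in probability of the normalised leading term. We keep the first. We do not assume the second, and prove a representation that reduces to that of DEV whenever it holds. The printed formula can fail if either condition is omitted.

Section \ref{sec:method} recalls the estimator and Section \ref{sec:prop} states the results. The examples concerning the two conditions are described in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Methodology and Estimation}\label{sec:method}

\subsection{Copula weights for complete data}

Let $(T,\bX)$ have a density on $\RR\times\RR^d$, and fix a point $\bx$ and a level $\tau\in(0,1)$. Write $F=F_{T|\bX}(\cdot|\bx)$ for the conditional distribution function (c.d.f.) of $T$, and $m=m_\tau(\bx)=\inf\{t:F(t)\ge\tau\}$, so that $F(m)=\tau$. Put
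\[
\rho_\tau(u)=u\big(\tau-\ind(u<0)\big),\qquad \psi_\tau(u)=\tau-\ind(u\le0).
\]
A joint density is the product of its marginal densities and of its copula density evaluated at the marginal c.d.f.'s. The conditional density of $T$ is therefore proportional to its marginal density times the copula density, and $m$ can be estimated by a sample quantile weighted by an estimate of the latter. We give the formulas directly for censored data. Complete data correspond to $C=+\infty$, $\Delta=1$ and $G=\widehat G=0$ below.

\subsection{Copula weights for censored data}

We observe i.i.d.\ copies $(Y_i,\Delta_i,\bX_i)$, $i=1,\ldots,n$, of $(Y,\Delta,\bX)$, where $Y=\min(T,C)$, $\Delta=\ind(T\le C)$, and $C$ is independent of $T$ given $\bX$. Let $G$ be the c.d.f.\ of $C$ given $\bX=\bx$. As in the inverse probability weighting identity from which DEV start, it is understood that $G(T-)<1$ almost surely given $\bX=\bx$.

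A superscript $u$ indicates conditioning on $\Delta=1$. Thus $F_Y^u$ and $f_Y^u$ are the c.d.f.\ and density of an uncensored response, $\bF^u(\bx)=(F_1^u(x_1),\ldots,F_d^u(x_d))$ collects the marginal c.d.f.'s of its covariates, and $c^u_{Y\bX}$ and $c^u_{\bX}$ are the copula densities of $(Y,\bX)$ and $\bX$ given $\Delta=1$. With hats denoting estimators, set
\begin{gather*}
g(t)=c^u_{Y\bX}\big(F_Y^u(t),\bF^u(\bx)\big),\qquad
\widetilde g(t)=\widehat c^{\,u}_{Y\bX}\big(F_Y^u(t),\bF^u(\bx)\big),\qquad
\widehat g(t)=\widehat c^{\,u}_{Y\bX}\big(\widehat F_Y^u(t),\widehat\bF^u(\bx)\big),\\
W_i=\frac{\Delta_i}{1-G(Y_i-)},\qquad
\widehat W_i=\frac{\Delta_i}{1-\widehat G(Y_i-)},\qquad
w=\frac{\PP(\Delta=1|\bX=\bx)}{\PP(\Delta=1)\,c^u_{\bX}(\bF^u(\bx))}.
\end{gather*}
The true and the estimated weights are
\[
\omega_i=w\,W_i\,g(Y_i),\qquad \widehat\omega_i=w\,\widehat W_i\,\widehat g(Y_i).
\]
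Given $\bX=\bx$, the subdensity of $Y$ on $\{\Delta=1\}$ can be computed from conditional independence or from the copula factorisation. Equating the two expressions gives
\[
\big(1-G(y-)\big)f_{T|\bX}(y|\bx)=w\,g(y)\,\PP(\Delta=1)f_Y^u(y).
\]
Dividing by $1-G(y-)$ and integrating over $\{y\le t:G(y-)<1\}$, we obtain
\begin{equation}\label{eq:mean}
\E\big[\omega_i\ind(Y_i\le t)\big]=F(t),\qquad t\in\RR.
\end{equation}
The estimator of DEV is any
\begin{equation}\label{eq:est}
\hatm\in\arg\min_a\ \frac1n\sum_{i=1}^n\widehat\omega_i\,\rho_\tau(Y_i-a),
\end{equation}
where the unknown constant $w$ has no effect on the minimisation. In DEV, $\widehat c^{\,u}_{Y\bX}$ is the product of $d$ bivariate kernel estimators with bandwidth $h$, one for each pair $(Y,X_j)$, and of a parametric estimator of the copula density of $\bX$ given $Y$. Our proof does not use this structure.

\section{Asymptotic Properties}\label{sec:prop}

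Let $t^*\le\infty$ be the right endpoint of the support of $Y$. We work under the following conditions.
\begin{itemize}
\item[(A1)] $F$ is differentiable at $m$, with derivative $f=f_{T|\bX}(m|\bx)>0$.
\item[(A2)] $\bF^u(\bx)\in(0,1)^d$, $0<w<\infty$ and $0<\inf_t g(t)\le\sup_t g(t)<\infty$.
\item[(A3)] $\sup_t|\widehat F_Y^u(t)-F_Y^u(t)|=O_p(n^{-1/2})$ and $\widehat\bF^u(\bx)-\bF^u(\bx)=O_p(n^{-1/2})$.
\item[(A4)] $G(t^*-)<1$ and $\gamma_n:=\sup_{t<t^*}|\widehat G(t)-G(t)|=o_p(1)$.
\item[(A5)] (i) $\delta_n:=\sup_t|\widetilde g(t)-g(t)|=o_p(1)$.\\
(ii) For some open box $\mathcal V$ containing $\bF^u(\bx)$, the first-order partial derivatives of $\widehat c^{\,u}_{Y\bX}$ are $O_p(1)$ uniformly on $(0,1)\times\mathcal V$.
\end{itemize}
When its first argument is $0$ or $1$, $\widehat c^{\,u}_{Y\bX}$ is defined by continuity.

These compare with conditions (C1)--(C7) of DEV as follows. Conditions (A2), (A3) and (A5)-(ii) are their (C2), (C5) and (C7)-(ii). Condition (A4) is weaker than (C6), which asks that $t^*$ lie strictly below the right endpoint of $G$ and that $\gamma_n=o_p((nh^2)^{-1/2})$. Condition (A1) is weaker than (C1), which asks for a continuous and bounded conditional density that is positive on all of $\RR$. This weakening matters under censoring: positivity on all of $\RR$ forces $Y$ and $C$ to have the same right endpoint, contrary to (C6). Conditions (C3) and (C4) are not used. Finally, (A5)-(i) is (C7)-(i) in the form in which DEV apply it. It is printed there for the $d$ bivariate factors only, which is the same thing when $d=1$, but it is invoked for the whole product in the bound on their term $\Delta_{2n}$.

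With $\epsilon_i=Y_i-m$, define the leading term
\[
L_n=\frac{w}{f}\,\frac1n\sum_{i=1}^n\psi_\tau(\epsilon_i)\,W_i\,\big[\widetilde g(Y_i)-g(Y_i)\big].
\]
For a random $r_n$, the symbol $O_p(r_n)$ stands for $r_nO_p(1)$, and likewise for $o_p(r_n)$.

\begin{theorem}\label{thm}
Under (A1)--(A5), for complete or censored data and any $d\ge1$,
\begin{equation}\label{eq:main}
\hatm-m=\big(1+o_p(1)\big)L_n+O_p\big(n^{-1/2}+\gamma_n\big).
\end{equation}
In particular, let $h\to0$ and $a_n=(nh^2)^{1/2}\to\infty$, and suppose that $\gamma_n=o_p(1/a_n)$. Then $a_n(\hatm-m)=a_nL_n+o_p(1+a_n|L_n|)$, and hence
\begin{equation}\label{eq:DEV}
(nh^2)^{1/2}(\hatm-m)=\frac{w}{f}\,\frac{(nh^2)^{1/2}}{n}\sum_{i=1}^n\psi_\tau(\epsilon_i)\,W_i\,\big[\widetilde g(Y_i)-g(Y_i)\big]+o_p(1)
\end{equation}
whenever $a_nL_n=O_p(1)$.
\end{theorem}

Formula \eqref{eq:DEV} is the conclusion of the main theorem of DEV. They apply the convexity lemma under the proviso that $a_nn^{-1}\sum_i\psi_\tau(\epsilon_i)\widehat W_i\widehat g(Y_i)$, which is $(a_n^2/n)\widehat A_{1n}$ in their notation, is $O_p(1)$. By \eqref{eq:score} in the Appendix, that proviso is equivalent to $a_nL_n=O_p(1)$. Theorem \ref{thm} therefore contains everything their proof establishes. It also covers leading terms of larger order, and \eqref{eq:main} involves no bandwidth condition.

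With slightly more smoothness, \eqref{eq:DEV} itself extends beyond the proviso.

\begin{corr}\label{cor}
Suppose that (A1)--(A5) hold and that $F(t)=\tau+f\cdot(t-m)+O((t-m)^2)$ as $t\to m$. Then
\[
\hatm-m=L_n+O_p\big(\delta_n^2+n^{-1/2}+\gamma_n\big).
\]
Hence \eqref{eq:DEV} holds if $h\to0$ and $\delta_n^2+\gamma_n=o_p(1/a_n)$.
\end{corr}

For instance, if $\delta_n=O_p\big(h^2+(\log n)^{1/2}/a_n\big)$, the requirement on $\delta_n$ is met when $nh^{10}\to0$ and $nh^2/(\log n)^2\to\infty$.

\section{Two Examples}\label{sec:ex}

This section is not needed for the proof of Theorem \ref{thm}. It shows why the two conditions implicit in DEV have been made explicit. We take complete data, a case that their theorem is stated to cover once the censoring terms are removed. Let $T=Q(U)$, with $U$ uniform on $(0,1)$ and $Q(u)=\frac14\log\{u/(1-u)\}$, and let $\tau=\frac12+\frac1{4\pi}$. Consider two data generating processes (DGP), both with uniform covariates.
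\begin{itemize}
\item \textbf{DGP A}: $d=1$, $(U,X_1)$ has density $1+\frac12\cos(\pi u)\cos(\pi v)$ on the unit square, and $x_1=\frac13$.
\item \textbf{DGP B}: $d=2$, $(U,X_1,X_2)$ has density $1+\frac12\cos(\pi u)\cos(\pi v_1)\cos(\pi v_2)$ on the unit cube, and $\bx=(\frac14,\frac14)$. The parametric factor is misspecified as the independence copula.
\end{itemize}
The margins are estimated by empirical c.d.f.'s rescaled by $n/(n+1)$. For each pair $(T,X_j)$, with pseudo-observations $(\widehat U_i,\widehat V_i)$, we use the Gaussian kernel estimator with bandwidth $h=n^{-1/16}$, repeatedly reflected at the sides of the square in the manner of \citet{GM90}. It is convenient to define it by its cosine series: with $\phi_0=1$ and $\phi_k(u)=\sqrt2\cos(\pi ku)$ for $k\ge1$,
\begin{equation}\label{eq:kernel}
\widehat c(u,v)=\sum_{k,l\ge0}e^{-\pi^2h^2(k^2+l^2)/2}\,\widehat\theta_{kl}\,\phi_k(u)\phi_l(v),\qquad
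\widehat\theta_{kl}=\frac1n\sum_{i=1}^n\phi_k(\widehat U_i)\phi_l(\widehat V_i).
\end{equation}

\begin{prop}\label{prop}
Both DGPs satisfy the printed conditions of DEV for complete data. In DGP A, (A1)--(A5) hold, but $a_n(\hatm-m-L_n)\to\infty$ in probability. In DGP B, only (A5)-(i) fails, and $\hatm-m$ and $L_n$ converge in probability to different positive constants.
\end{prop}

Thus \eqref{eq:DEV} needs some restriction on the size of the smoothing error, and neither \eqref{eq:main} nor \eqref{eq:DEV} follows from consistency of the bivariate factors alone.

\section{Conclusion}\label{sec:concl}

We have derived the asymptotic representation of the copula quantile regression estimator directly from its estimating equation. The copula and the censoring mechanism enter only through the identity \eqref{eq:mean}, the boundedness of the true weights, and the relative errors of the estimated ones. The same proof therefore applies to other weighted quantiles with bounded weights that are estimated with uniformly small relative error.

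\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use one external result, the inequality of \citet{DKW56} with the constant of \citet{M90}. If $H_n$ is the empirical c.d.f.\ of $n$ i.i.d.\ variables with an arbitrary c.d.f.\ $H$, then $\PP(n^{1/2}\sup_t|H_n(t)-H(t)|>z)\le2e^{-2z^2}$ for all $z>0$. Integrating over $z$ gives
\begin{equation}\label{eq:DKW}
\E\sup_{t\in\RR}|H_n(t)-H(t)|\le2n^{-1/2}.
\end{equation}
The variables may take the value $+\infty$, as one sees by applying $\arctan$ to them.

\subsection*{Proof of Theorem \ref{thm}}

Put $r_n=n^{-1/2}+\gamma_n$ and
\[
F_n(t)=\frac1n\sum_{i=1}^n\omega_i\ind(Y_i\le t),\qquad
S_n(t)=\frac1n\sum_{i=1}^n\widehat\omega_i\big(\tau-\ind(Y_i\le t)\big).
\]

\emph{Step 1: the true weights.} Since $Y_i\le t^*$ almost surely, (A2) and (A4) give $0\le\omega_i\le M$ for a constant $M$. Let $H_{n,s}$ be the empirical c.d.f.\ of the i.i.d.\ variables equal to $Y_i$ if $\omega_i>s$, and to $+\infty$ otherwise. Then $F_n=\int_0^MH_{n,s}\,\mathrm ds$, and $F=\int_0^M\E H_{n,s}\,\mathrm ds$ by \eqref{eq:mean}. Integrating \eqref{eq:DKW} over $s$ gives $\E\sup_t|F_n(t)-F(t)|\le2Mn^{-1/2}$, so that
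\begin{equation}\label{eq:unif}
\sup_t|F_n(t)-F(t)|=O_p(n^{-1/2}).
\end{equation}

\emph{Step 2: the estimated weights.} We have $\widehat\omega_i=\omega_i(1+e_i)$, where
\[
1+e_i=\frac{1-G(Y_i-)}{1-\widehat G(Y_i-)}\cdot\frac{\widehat g(Y_i)}{g(Y_i)}.
\]
Uniformly in $i$, the first ratio is $1+O_p(\gamma_n)$ by (A4), and $\widehat g(Y_i)=\widetilde g(Y_i)+O_p(n^{-1/2})$ by (A3), (A5)-(ii) and the mean value theorem. By (A2) and (A5)-(i), again uniformly in $i$,
\begin{equation}\label{eq:e}
e_i=\frac{\widetilde g(Y_i)-g(Y_i)}{g(Y_i)}+O_p(r_n)=O_p(\delta_n+r_n)=o_p(1).
\end{equation}
Since $F(m)=\tau$, it follows from \eqref{eq:unif} and \eqref{eq:e} that
\begin{equation}\label{eq:score}
S_n(m)=\big[\tau F_n(\infty)-F_n(m)\big]+\frac1n\sum_{i=1}^n\omega_ie_i\psi_\tau(\epsilon_i)=fL_n+O_p(r_n).
\end{equation}

\emph{Step 3: inversion.} With probability tending to one, $\max_i|e_i|\le\frac12$ and some $\Delta_i$ equals $1$. We work on this event, on which the $\widehat\omega_i$ lie in $[0,2M]$ and are not all zero, so that $\hatm$ exists. The criterion in \eqref{eq:est} has right derivative $-S_n(a)$ and left derivative $-S_n(a-)$, whence $S_n(\hatm)\le0\le S_n(\hatm-)$. The uncensored $Y_i$ are almost surely distinct, so no jump of $S_n$ exceeds $2M/n$ in size. Therefore $|S_n(\hatm)|\le2M/n$. Next,
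\[
S_n(m)-S_n(\hatm)=\frac1n\sum_{i=1}^n(1+e_i)\,\omega_i\big[\ind(Y_i\le\hatm)-\ind(Y_i\le m)\big]
=(1+\bar e)\big[F_n(\hatm)-F_n(m)\big]
\]
for some $\bar e$ with $|\bar e|\le\max_i|e_i|$. Indeed, the nonzero differences of indicators all have the same sign, so $\bar e$ is a weighted average of the $e_i$; if all terms vanish, take $\bar e=0$. Using \eqref{eq:score} on the left and \eqref{eq:unif} on the right, we arrive at
\begin{equation}\label{eq:key}
(1+\bar e)\big[F(\hatm)-\tau\big]=fL_n+O_p(r_n).
\end{equation}
Since $L_n=O_p(\delta_n)=o_p(1)$, this shows that $F(\hatm)\to\tau$ in probability. By (A1), $F(m-\eta)<\tau<F(m+\eta)$ for every $\eta>0$, so $\hatm\to m$ in probability, and then $F(\hatm)-\tau=(f+o_p(1))(\hatm-m)$. Substituting this in \eqref{eq:key} proves \eqref{eq:main}. The other assertions follow on multiplying by $a_n$, because $a_nr_n=h+a_n\gamma_n=o_p(1)$. \qed

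\subsection*{Proof of Corollary \ref{cor}}

By \eqref{eq:e} and \eqref{eq:main}, both $\bar e$ and $\hatm-m$ are $O_p(\delta_n+r_n)$. The left side of \eqref{eq:key} is thus $f\cdot(\hatm-m)+O_p(\delta_n^2+r_n^2)$, which gives the result. \qed

\subsection*{Proof of Proposition \ref{prop}}

In both DGPs the conditional density of $T$ is continuous, positive and bounded. Moreover $w=1$, $g(Q(u))=1+\frac14\cos(\pi u)$ and $F(Q(u))=u+\sin(\pi u)/(4\pi)$, so that $m=0$ and $f=1$. Hence (C1), (C2) and the moment condition (C4) hold, and (C5) follows from \eqref{eq:DKW}.

Let $\theta_{kl}=\E[\phi_k(U)\phi_l(X_j)]$ for the pair under consideration. The function $\phi_k$ is bounded by $\sqrt2$ and has Lipschitz constant $\sqrt2\pi k$. By \eqref{eq:DKW} and the variance of a sample mean, $\E|\widehat\theta_{kl}-\theta_{kl}|\le K(1+k+l)n^{-1/2}$ for an absolute constant $K$. Let $c_h$ be the series \eqref{eq:kernel} with $\theta_{kl}$ in place of $\widehat\theta_{kl}$. Summing over $k$ and $l$ and using $n^{-1/2}=h^8$, we find
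\[
\sup|\widehat c-c_h|=O_p(n^{-1/2}h^{-3})=O_p(h^5),\qquad
\sup\|\nabla(\widehat c-c_h)\|=O_p(n^{-1/2}h^{-4})=O_p(h^4).
\]
Here $c_h(u,v)=1+\frac12e^{-\pi^2h^2}\cos(\pi u)\cos(\pi v)$ in DGP A. In DGP B both bivariate copula densities equal $1$, and so does $c_h$. This verifies (C7) as printed. It also shows that $\widetilde g(Q(u))$ and $\widehat g(Q(u))$ both equal $1+b_n\cos(\pi u)+O_p(h^5)$ uniformly in $u$, where $b_n=\frac14e^{-\pi^2h^2}$ in DGP A and $b_n=0$ in DGP B. In particular, (A5)-(i) holds in DGP A and fails in DGP B.

Since $\E[(\tau-\ind(U\le\frac12))\cos(\pi U)]=-1/\pi$, we obtain
\[
L_n=\big(\tfrac14-b_n\big)/\pi+O_p(h^5).
\]
The weight $1+b_n\cos(\pi U_i)$ is a convex combination of $1$ and $\omega_i$, with coefficients not depending on $i$. Thus \eqref{eq:DKW} and \eqref{eq:unif} give $S_n(Q(u))=\tau-u-b_n\sin(\pi u)/\pi+O_p(h^5)$ uniformly in $u$. The estimated weights are positive and bounded with probability tending to one, so $S_n(\hatm)=O_p(1/n)$ as in Step 3. Writing $\hatm=Q(\frac12+s)=\frac12\operatorname{artanh}(2s)$, we conclude that
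\begin{equation}\label{eq:s}
s=L_n+b_n\big(1-\cos(\pi s)\big)/\pi+O_p(h^5).
\end{equation}

In DGP A, $L_n=\pi h^2/4+O_p(h^4)$, and the middle term on the right of \eqref{eq:s} lies between $0$ and $|s|/4$. Hence $s=O_p(h^2)$, and then $s=\pi h^2/4+O_p(h^4)$ by \eqref{eq:s}. Using \eqref{eq:s} once more, together with $\hatm=s+O_p(h^6)$, gives
\[
\hatm-m-L_n=\frac{\pi^3}{128}\,h^4+O_p(h^5).
\]
The claim follows because $a_nh^4=n^{3/16}\to\infty$.

In DGP B, both $s$ and $L_n$ tend to $1/(4\pi)$ in probability, whereas $\hatm-m$ tends to $\frac12\operatorname{artanh}\{1/(2\pi)\}>1/(4\pi)$. \qed

\end{document}
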